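# FAVANO Beyond the Mean Delay: Sharp Rates for Federated Averaging with Asynchronous Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** FAVANO is an asynchronous Federated Learning (FL) algorithm in which a server contacts $s$ of $n$ clients at random and averages their stale models. We show that this averaging cancels the staleness, up to a sampling error. For the unchanged algorithm and the original smooth non-convex assumptions, we divide the two variance terms of the known bound by $s$ and $s^3$. We then add a server weight, a second step size and a staggered start. With these, accuracy $\epsilon$ takes $O\big((s+\kappa+n^{2/3}\kappa^{1/3})LF/\epsilon\big)$ client replies, where $L$ is the smoothness constant, $F$ the initial gap and $\kappa$ the noise-to-accuracy ratio. The earlier guarantees we know for $n$ heterogeneous asynchronous clients need at least order $nLF/\epsilon$. We prove matching lower bounds for the algorithm without local drift. When gradient noise dominates, the new rate is also optimal among linear time-invariant servers.

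## 1. Introduction

In federated learning, a server trains a model on data that stay with $n$ clients [2]. A synchronous round lasts as long as its slowest participant. Asynchronous methods avoid this wait, but their updates are computed at outdated models.

Existing analyses pay for this staleness with a step size inversely proportional to the delay. When $n$ clients work concurrently, an update is on average about $n$ replies old. The bounds therefore ask for at least order $nLF/\epsilon$ replies, even if the gradient noise is small. This term dominates when the population is large.

Leconte, Nguyen and Moulines [1] introduced FAVANO, whose server interrupts $s$ random clients per step and averages their reweighted models. Its mean delay is $\tau=n/s$ server steps. Their main theorem gives a number of server steps that is at least linear in $n$, and whose leading term does not improve with $s$.

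**Contributions.** We keep the assumptions and the communication protocol of [1].

- For FAVANO itself, we obtain a linear speedup in $s$, divide the second-order variance term by $s^3$, and allow a learning rate larger by a factor of order at least $s$. The bound holds at the server model as well as at the average model (Corollary 4).
- With three small changes, the delay term drops from $n$ to $n^{2/3}\kappa^{1/3}$ (Corollary 5). To our knowledge, this is the first non-convex guarantee for asynchronous FL with heterogeneous data that is sublinear in the mean delay. The server keeps no table of gradients and discards no reply.
- Without local drift, every term of our bound is necessary (Theorem 6). The exponents $2/3$ and $1/3$ cannot be improved by any linear time-invariant server rule (Theorem 7).

The idea is to follow the mean of all the replies that clients are currently preparing. This point moves by *undelayed* minibatch SGD. The replies received in one step are a uniform sample of the pending ones, so the server is estimating this point. Staleness only affects the variance of the estimate, and averaging reduces that variance.

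## 2. Related Works

The closest works are FAVANO [1] and its predecessor QuAFL [3]. Both follow the average of the current models and control their dispersion with a potential, which we reuse. The latest analysis of QuAFL gives a rate of order $1/\sqrt{sT}+n^3/T$ for $T=\Omega(n^3)$, and needs $T=\Omega(n^4)$ for the server model. FedAsync [4] mixes one stale model into the server model with a tunable weight, and our server weight plays the same role. Separate local and global step sizes are used in [19].

A second family aggregates stale *updates*. It includes FedBuff [5], asynchronous SGD [6, 7], DeFedAvg [8] and the queueing analyses [9, 10]. The best of these bounds have the same leading term as synchronous SGD, but their delay term is at least linear in the mean delay.

DuDe-ASGD [11] and Ringleader ASGD [12] store one gradient per client and need no bound on heterogeneity. They also pay $nLF/\epsilon$. Ringleader matches the lower bound of [13] for fixed computation times. Our result does not contradict that bound, because it exploits the memoryless contacts of FAVANO's protocol. For homogeneous data, the methods of [13, 14] control delays by discarding old gradients.

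Mitliagkas et al. [15] observed that geometric staleness acts in expectation like momentum, and proposed negative momentum to offset it. DANA [16] evaluates gradients at a predicted future model. Our mechanism is related to both. What we add is a non-convex complexity bound that includes the variance created by the compensation, together with lower bounds. Our auxiliary sequence is a perturbed iterate in the sense of [18, 7], and has the form of the Finito iterate [17]. Generating functions were used for delayed SGD on quadratics in [20].

## 3. Algorithm

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, with $n\ge2$. Client $i$ has unbiased stochastic gradients $\widetilde g^i$ of $f_i$.

> **Algorithm 1.** Inputs: $w_0$, selection size $s$, maximum number of local steps $K$, local rate $\eta\ge0$, reply step $\lambda>0$, server weight $m\ge1$.
>
> **Server**, at each step $t=1,2,\dots$
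> 1. Draw a uniform set $\mathcal S_t$ of $s$ clients and collect their replies.
> 2. Set $w_t=\big(m\,w_{t-1}+\text{sum of the replies}\big)/(m+s)$.
> 3. Send $w_t$ to the clients of $\mathcal S_t$.
>
> **Active client $i$**, whose last received model is $w^i$
> 1. Run at most $K$ SGD steps with rate $\eta$ from $w^i$.
> 2. When contacted, stop and reply $w^i-\frac{\lambda}{\alpha^i}\,(\text{sum of the gradients computed})$.
> 3. Replace $w^i$ by the model received and restart.

The weight $\alpha^i$ is that of [1] and is recalled below. We consider two initializations.

- In the *broadcast start*, all clients are active from time $0$, with model $w_0$.
- In the *staggered start*, a client becomes active at its first contact. Its first reply is simply $w_0$.

FAVANO is the case $m=1$, $\lambda=\eta$, with the broadcast start. Letting $m\to\infty$ with $\lambda/m$ fixed gives FedBuff's aggregation rule.

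## 4. Analysis

**Preliminaries.** We use the probabilistic model of [1]. Let $w^i_t$ be the last model received by client $i$, with $w_0^i=w_0$. Let $E^i_t$ be the number of local steps the client could complete, and $J^i_t=E^i_t\wedge K$. For an active client,

$$\widetilde h^i_{t,q}=\widetilde g^i\Big(w^i_{t-1}-\eta\sum_{j<q}\widetilde h^i_{t,j}\Big),\qquad \check h^i_t=\frac1{\alpha^i}\sum_{q=1}^{J^i_t}\widetilde h^i_{t,q}.$$

Here $\alpha^i=\mathbf P(J^i_t>0)J^i_t$ (stochastic version) or $\alpha^i=\mathbb E J^i_t$ (deterministic version), and $0/0=0$. For an inactive client, $\check h^i_t=0$.

Given the past $\mathcal F_{t-1}$, the set $\mathcal S_t$, the $n$ counts $E_t^i$ and the $n$ local SGD paths are independent. Each $E^i_t$ has a fixed law with $\mathbf P(E^i_t>0)>0$. We write $\mathbb E_t$ for the expectation given $\mathcal F_t$.

For a family $(x^i)$, put $\bar x=\frac1n\sum_ix^i$ and $[x^i]_t=\frac1s\sum_{i\in\mathcal S_t}x^i$. With $P_t=[w^i_{t-1}]_t$ and $R_t=[\check h^i_t]_t$, the server update is

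$$w_t=(1-\beta)w_{t-1}+\beta(P_t-\lambda R_t),\qquad \beta=\frac s{m+s}.\tag{1}$$

**Assumptions and notations.** The assumptions are those of [1].

- **A1.** $f\ge f_*>-\infty$.
- **A2.** Each $\nabla f_i$ is $L$-Lipschitz.
- **A3.** $\mathbb E\|\widetilde g^i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
- **A4.** $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$, where $B\ge1$.

Let $F=f(w_0)-f_*$. Both reweightings satisfy $\mathbb E[J^i_t/\alpha^i]=1$. Client speeds enter through

$$a^i=\mathbb E\frac{J^i_t}{(\alpha^i)^2},\qquad b^i=\mathbb E\frac{(J^i_t)^2}{(\alpha^i)^2}\ge1,\qquad a=\frac1n\sum_ia^i,\qquad b=\max_ib^i .$$

The noise level, the local drift level and the noise-to-accuracy ratio are

$$V=a\sigma^2+bG^2,\qquad D=(K-1)\sigma^2+(K-1)^2G^2,\qquad \kappa=bB^2+V/\epsilon .$$

We also define the mean delay $\tau$, the effective step $\gamma$, the server lag $\ell$ and a factor $\Lambda$:

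$$\tau=\frac ns,\qquad \gamma=\frac{\lambda s}{n+m},\qquad \ell=\tau\,\frac{m+s}{m+n}\in[1,\tau],\qquad \Lambda=1+L\gamma\tau .$$

Note that $\beta\lambda=\gamma\tau/\ell$. A run of $T$ steps has *accuracy $\epsilon$* if $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\epsilon$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. In each statement, $c>0$ is a sufficiently small universal constant.

**Bounding the potential.** Define the average model, the potential and the dispersion of the clients by

$$\mu_t=\frac{mw_t+\sum_iw^i_t}{n+m},\qquad \Phi_t=m\|w_t-\mu_t\|^2+\sum_i\|w^i_t-\mu_t\|^2,\qquad \Psi_t=\frac1n\sum_i\|w^i_t-\bar w_t\|^2 .$$

**Lemma 1.** *For $t\ge1$,*
$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}-\tfrac s4\,\mathbb E\Psi_{t-1}+2s\lambda^2\,\mathbb E\|R_t\|^2 .$$

**Cancelling the delay.** Let $g^i_t=\nabla f_i(w^i_t)$ if client $i$ is active after step $t$, and $g^i_t=0$ otherwise. We follow the look-ahead point

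$$z_t=\frac{mw_t+\sum_i(w^i_t-\lambda g^i_t)}{n+m}=\mu_t-\gamma\tau\,\bar g_t .$$

**Lemma 2.** *Let $\nu_t=[\check h^i_t-g^i_{t-1}]_t$, $\Delta_t=\mathbb E_{t-1}\nu_t$ and $\xi_t=(P_t-\lambda R_t)-\mathbb E_{t-1}(P_t-\lambda R_t)$. Then*

$$z_t=z_{t-1}-\gamma\big([\nabla f_i(w_t)]_t+\nu_t\big),\tag{2}$$

$$w_t=\Big(1-\frac1\ell\Big)w_{t-1}+\frac1\ell\,z_{t-1}+\beta(\xi_t-\lambda\Delta_t).\tag{3}$$

The gradients in (2) are taken at the *current* server model, and $\nu_t$ contains only noise and local drift. By (3), the server follows $z_t$ with lag $\ell$ rather than $\tau$. For FAVANO, $\ell\le2$.

**Convergence results.** Let $I=\|\nabla f(w_0)\|^2\le2LF$ for the broadcast start, and $I=0$ for the staggered start.

**Theorem 3.** *Assume A1 to A4, and*

$$L\gamma\Big(\ell+\frac{bB^2}s+\tau\sqrt{\frac{bB^2}{s\ell}}\Big)\le c,\qquad \Lambda L\eta(K-1)B\le c.\tag{4}$$

*Then for every $T\ge1$,*

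$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\lesssim \mathrm{Err}_T:=\frac F{\gamma T}+\frac{L\gamma V}s+\frac{L^2\gamma^2\tau^2V}{s\ell}+\Lambda^2L^2\eta^2D+\frac{\Lambda\tau I}T .$$

*The same average taken at $\mu_t$ is $\lesssim\Lambda^2\,\mathrm{Err}_T$.*

The first two terms are those of synchronous minibatch SGD. The third is the variance of the server's estimate of $z_t$. The last two come from local drift and from the broadcast.

**Corollary 4 (FAVANO unchanged).** *Assume A1 to A4, and $L\eta\big(1+(K-1)B+B\sqrt{b/s}+bB^2/n\big)\le c$. For $x_t=w_t$ and for $x_t=\mu_t$, FAVANO satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{nF}{s\eta T}+\frac{L\eta V}n+L^2\eta^2\Big(\frac Vs+D\Big).$$

*For a suitable $\eta$, it has accuracy $\epsilon$ once $T$ exceeds a constant times*
$$\frac{LF}\epsilon\Big(\frac\kappa s+\tau\Big(1+\sqrt{\kappa/s}+(K-1)B+\sqrt{D/\epsilon}\Big)\Big).$$

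For comparison, Theorem 3 of [1] requires $20L\eta\,sKbB^2\le1$, applies to $\mu_t$, and its proof gives a bound of order

$$\frac{nF}{s\eta T}+s\,\frac{L\eta V}n+L^2\eta^2\big(s^2V+K^2(\sigma^2+G^2)\big).$$

The $K^2$ term appears at the end of that proof but not in the printed statement. The constants $a^i$ of [1] have an extra nonnegative summand. For deterministic weights, the printed $b$ has denominator $\mathbb EJ^i_t$, whereas the variance computation in [1] gives $(\mathbb EJ^i_t)^2$, as here.

A larger server weight increases the lag and reduces the variance. Balancing the two gives our main complexity bound. Put

$$\Theta=\ell+\frac\kappa s+\tau\sqrt{\frac\kappa{s\ell}} .$$

**Corollary 5 (Sublinear dependence on the delay).** *Assume A1 to A4 and use the staggered start. Choose $\lambda$ so that $\gamma=c/(L\Theta)$, and any $\eta\ge0$ with $\Lambda L\eta\big((K-1)B+\sqrt{D/\epsilon}\big)\le c$. Then the run has accuracy $\epsilon$ once $T$ exceeds a constant times $\Theta LF/\epsilon$. For $m=n^{2/3}\kappa^{1/3}$, this threshold is*

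$$O\Big(\frac{LF}{s\epsilon}\big(s+\kappa+n^{2/3}\kappa^{1/3}\big)\Big).$$

**Table 1.** Number of client replies sufficient for accuracy $\epsilon$, in units of $LF/\epsilon$ and up to constants. We take one gradient per reply and $B=O(1)$, so $\kappa$ has order $1+(\sigma^2+G^2)/\epsilon$. Starred bounds come from other timing models and are evaluated with $n$ equally fast concurrent clients.

| Method | Replies |
|---|---|
| Synchronous minibatch SGD | $\kappa+s$ |
| AsyncSGD* [6] | $\kappa+n+nG/\sqrt\epsilon$ |
| Ringleader ASGD* [12] | $\sigma^2/\epsilon+n$ |
| FAVANO, analysis of [1] | $s\kappa+sn\sqrt\kappa$ |
| FAVANO, Corollary 4 | $\kappa+n+n\sqrt{\kappa/s}$ |
| Algorithm 1, Corollary 5 | $\kappa+s+n^{2/3}\kappa^{1/3}$ |

The last row never exceeds order $\kappa+n$. For $\kappa\le n$, it improves on that order by a factor $\min\{\tau,(n/\kappa)^{1/3}\}$. If $s\ge n^{2/3}\kappa^{1/3}$, it equals the synchronous rate, although the mean delay can be as large as $(n/\kappa)^{1/3}$ steps. Methods with a gradient table remain better when $G^2/\epsilon\gg n+\sigma^2/\epsilon$.

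**Lower bounds.** We now suppose $\eta(K-1)=0$, so there is no local drift. This covers FAVANO with $K=1$, and the choice $\eta=0$ allowed in Corollary 5. The laws of the $E^i_t$ are arbitrary.

**Theorem 6.** *Let $\eta(K-1)=0$ and $2\le s\le n/2$. Fix any $m\ge1$, any $\lambda>0$ and either start. Let $0<\epsilon\le c\min\{LF/\tau^2,\,V/(bB^2)\}$. Suppose that $T$ steps of Algorithm 1 have accuracy $\epsilon$ on every problem satisfying A1 to A4 with the given constants.*

*Then $\mathrm{Err}_T\lesssim\epsilon$, with $I=LF$ for the broadcast start. Moreover, $T\gtrsim\Theta LF/\epsilon$, and $T\gtrsim(\Theta+\tau)LF/\epsilon$ for the broadcast start.*

In this range of $\epsilon$, Corollary 4 is therefore sharp for $K=1$, and Corollary 5 is sharp for every $m$. For $m\ge n$ we have $\ell\ge\tau/2$, so rules close to FedBuff's do pay the full mean delay.

More generally, call a server *linear time-invariant* if

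$$w_t=w_0+\sum_{j=1}^t\big(A_{t-j}(P_j-w_0)+C_{t-j}R_j\big)\tag{5}$$

for deterministic real sequences $(A_j)$ and $(C_j)$. These may depend on $T$, $\epsilon$ and all the constants of the problem. Algorithm 1 has $A_j=\beta(1-\beta)^j$ and $C_j=-\lambda A_j$. The class also contains FedBuff's rule with any constant momentum or extrapolation.

**Theorem 7.** *Let $\eta(K-1)=0$, $s\le n/2$, $0<\epsilon\le cLF/\tau$ and $\kappa_0=a\sigma^2/\epsilon$. Suppose that $T$ steps of a server (5) have accuracy $\epsilon$ on every problem satisfying A1 to A4 with the given constants. Then*

$$sT\gtrsim\frac{LF}\epsilon\times\begin{cases}s+\kappa_0+n^{2/3}\kappa_0^{1/3}&\text{with the staggered start,}\\ n+\kappa_0&\text{with the broadcast start.}\end{cases}$$

Thus Corollary 5 is optimal in this class whenever $b(G^2+B^2\epsilon)\lesssim a\sigma^2$. The initial broadcast alone forces a term linear in $n$.

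**Remark 8 (Scope).** The proof of Theorem 3 uses only conditional laws. It therefore allows the law of $E^i_t$ to depend on the past, for instance on the time since the last contact. In that case $\alpha^i$ is computed from the conditional law, and $a^i,b^i$ are almost sure upper bounds on the conditional moments. If every client completes at least one step between consecutive server steps, one can take $\alpha^i=J^i_t$ and $a=b=1$.

Clients that surely need several server steps for their first gradient are not covered. The lower bounds concern the averaged criterion at the server model. They do not apply to other output rules, or to servers that sort individual replies by age, which may be faster.

## 5. Conclusion

Under uniform random contacts, averaging stale models estimates an undelayed SGD iterate. This improves the convergence theorem for FAVANO under its own assumptions. With a server weight, a second step size and a staggered start, the delay term $n$ becomes $n^{2/3}\kappa^{1/3}$. When gradient noise dominates and there is no local drift, no linear time-invariant server does better.

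## References

[1] L. Leconte, V. M. Nguyen, E. Moulines, "FAVANO: Federated averaging with asynchronous nodes," arXiv:2305.16099, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] H. Zakerinia, S. Talaei, G. Nadiradze, D. Alistarh, "Communication-efficient federated learning with data and client heterogeneity," AISTATS, 2024.

[4] C. Xie, S. Koyejo, I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[5] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," AISTATS, 2022.

[6] A. Koloskova, S. U. Stich, M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," NeurIPS, 2022.

[7] K. Mishchenko, F. Bach, M. Even, B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," NeurIPS, 2022.

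[8] X. Wang, Z. Li, S. Jin, J. Zhang, "Achieving linear speedup in asynchronous federated learning with heterogeneous clients," arXiv:2402.11198, 2024.

[9] L. Leconte, M. Jonckheere, S. Samsonov, E. Moulines, "Queuing dynamics of asynchronous federated learning," AISTATS, 2024.

[10] A. Alahyane, C. Comte, M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," arXiv:2603.26231, 2026.

[11] X. Wang, Y. Sun, H.-T. Wai, J. Zhang, "Dual-delayed asynchronous SGD for arbitrarily heterogeneous data," arXiv:2405.16966, 2024.

[12] A. Maranjyan, P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[13] A. Tyurin, P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," NeurIPS, 2023.

[14] A. Maranjyan, A. Tyurin, P. Richtárik, "Ringmaster ASGD: The first asynchronous SGD with optimal time complexity," ICML, 2025.

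[15] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

[16] I. Hakimi, S. Barkai, M. Gabel, A. Schuster, "Taming momentum in a distributed asynchronous environment," arXiv:1907.11612, 2019.

[17] A. Defazio, T. Caetano, J. Domke, "Finito: A faster, permutable incremental gradient method for big data problems," ICML, 2014.

[18] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," SIAM J. Optim., 2017.

[19] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[20] Y. Arjevani, O. Shamir, N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," ALT, 2020.

## A. Proofs

### A.1. Preliminaries

For a random sequence, write $\mathsf N(x_t)=\sum_{t=1}^T\mathbb E\|x_t\|^2$. All second moments below are finite, by induction on $t$ using A2 and A3. We need two standard facts.

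**Lemma 9.** *Let $X^1,\dots,X^n$ be independent, independent of $\mathcal S_t$, with means $x^i$. Then*

$$\mathbb E\big\|[X^i]_t-\bar x\big\|^2=\frac1{sn}\sum_i\mathbb E\|X^i-x^i\|^2+\frac{n-s}{sn(n-1)}\sum_i\|x^i-\bar x\|^2\le\frac1{sn}\sum_i\mathbb E\|X^i\|^2 .$$

*Proof.* The first term is the expected variance given $\mathcal S_t$. For the second, expand $\|[x^i-\bar x]_t\|^2$. Use the inclusion probabilities $\frac sn$ and $\frac{s(s-1)}{n(n-1)}$, and $\sum_i(x^i-\bar x)=0$. ∎

**Lemma 10.** *Let $r\ge1$, $x_0=0$ and $x_t=(1-1/r)x_{t-1}+u_t$. Then $\mathsf N(x_t)\le r^2\,\mathsf N(u_t)$. If the $u_t$ are pairwise orthogonal in $L^2$, then $\mathsf N(x_t)\le r\,\mathsf N(u_t)$.*

*Proof.* The sequence $x$ is the convolution of $u$ with $((1-1/r)^j)_{j\ge0}$. This kernel has sum $r$, so Young's convolution inequality gives the first claim. Its sum of squares is at most $r$, which gives the second. ∎

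### A.2. Useful Lemmas

**Proof of Lemma 1.** We drop the index $t-1$. Put $M=m+s$, $u=w-\bar w$ and $\widetilde w=(1-\beta)w+\beta P_t$. A weighted mean minimizes the weighted sum of squared distances, so

$$\Phi_t\le M\|w_t-\mu\|^2+\sum_{i\notin\mathcal S_t}\|w^i-\mu\|^2 .$$

Since $w_t=\widetilde w-\beta\lambda R_t$ and $M\beta=s$, Young's inequality gives

$$M\|w_t-\mu\|^2\le M\|\widetilde w-\mu\|^2+s\|\widetilde w-\mu\|^2+2s\lambda^2\|R_t\|^2 .$$

The pairwise formula for a weighted variance gives $M\|\widetilde w-\mu\|^2=m\|w-\mu\|^2+\sum_{i\in\mathcal S_t}\|w^i-\mu\|^2-H$, where

$$H=\frac1M\Big(m\sum_{i\in\mathcal S_t}\|w^i-w\|^2+\sum_{\{i,j\}\subset\mathcal S_t}\|w^i-w^j\|^2\Big).$$

Hence $\Phi_t\le\Phi-H+s\|\widetilde w-\mu\|^2+2s\lambda^2\|R_t\|^2$. Using $\sum_{i<j}\|w^i-w^j\|^2=n^2\Psi$ and $M\ge2$,

$$\mathbb E_{t-1}H\ge\frac{ms(\Psi+\|u\|^2)+s(s-1)\Psi}M\ge\frac s2\Psi+s(1-\beta)\|u\|^2 .$$

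Finally, $\widetilde w-\mu=\big(1-\beta-\frac m{n+m}\big)u+\beta(P_t-\bar w)$, and the first coefficient lies in $[0,1-\beta]$. Lemma 9 gives

$$s\,\mathbb E_{t-1}\|\widetilde w-\mu\|^2\le s(1-\beta)\|u\|^2+\beta^2\Psi .$$

The claim follows because $\beta^2\le s^2/(s+1)^2\le s/4$. ∎

**Proof of Lemma 2.** The update rules give $\mu_t=\mu_{t-1}-\gamma R_t$ and

$$\bar g_t=\bar g_{t-1}+\frac1\tau\big([\nabla f_i(w_t)]_t-[g^i_{t-1}]_t\big).\tag{6}$$

Substituting in $z_t=\mu_t-\gamma\tau\bar g_t$ proves (2). Next, $\mathbb E_{t-1}(P_t-\lambda R_t)=\bar w_{t-1}-\lambda\bar g_{t-1}-\lambda\Delta_t$, and

$$\bar w_{t-1}-\lambda\bar g_{t-1}-w_{t-1}=\frac{n+m}n(z_{t-1}-w_{t-1}).$$

Since $\beta(n+m)/n=1/\ell$, equation (1) becomes (3). ∎

**Lemma 11.** *Let $K'=K-1$, $L\eta K'\le\frac12$ and $g=g^i_{t-1}$. Then*

$$\|\mathbb E_{t-1}\check h^i_t-g\|^2\le4L^2\eta^2\big(K'\sigma^2+K'^2\|g\|^2\big),\qquad \mathbb E_{t-1}\|\check h^i_t\|^2\le6\big(a^i\sigma^2+b^i\|g\|^2\big).$$

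*Proof.* The inactive case is trivial. Otherwise, condition on $\mathcal F_{t-1}$ and drop the indices $i,t$ from $J$, $\alpha$ and $\widetilde h$. Let $x_0=w^i_{t-1},x_1,\dots$ be the local iterates. Write $\widetilde h_q=\nabla f_i(x_{q-1})+\varsigma_q$, where the $\varsigma_q$ are martingale differences.

Put $d_q=(\mathbb E\|x_q-x_0\|^2)^{1/2}$. Minkowski's inequality gives

$$d_q\le\eta\big(q^2\|g\|^2+q\sigma^2\big)^{1/2}+\eta L\sum_{j<q}d_j .$$

By induction, $d_q\le2\eta(q^2\|g\|^2+q\sigma^2)^{1/2}$ for $q\le K'$. Now decompose

$$\check h=\frac1\alpha\Big(Jg+\sum_{q\le J}\varsigma_q\Big)+\delta,\qquad \delta=\frac1\alpha\sum_{q\le J}\big(\nabla f_i(x_{q-1})-g\big).$$

The count $J$ is independent of the path. The first part therefore has mean $g$ and second moment at most $b^i\|g\|^2+a^i\sigma^2$. Also $\|\mathbb E\delta\|\le L\max_{q\le K'}d_q$, which is the first claim. Since $J(J-1)\le2K'^2$,

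$$\mathbb E\|\delta\|^2\le4L^2\eta^2\,\mathbb E\Big[\frac{J^2}{\alpha^2}\big((J-1)^2\|g\|^2+(J-1)\sigma^2\big)\Big]\le2\big(b^i\|g\|^2+a^i\sigma^2\big).$$

The second claim follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

### A.3. Convergence result

**Proof of Theorem 3.** Let $e_t=w_t-z_{t-1}$, and define

$$X=\mathsf N(\nabla f(z_{t-1})),\qquad Y=L^2\mathsf N(e_t),\qquad Z=\mathsf N(\Delta_t),$$

$$U=X+Y+\tau I,\qquad W=TV+bB^2U,\qquad \Xi=\frac{L\gamma}s+\frac{L^2\gamma^2\tau^2}{s\ell}.$$

We will show that $U\lesssim T\,\mathrm{Err}_T$. The point $w_t$ depends on $\mathcal S_t$, so we always compare it with $z_{t-1}$, which is $\mathcal F_{t-1}$-measurable.

**Step 1: second moments.** Let $\Gamma_t=\frac1n\sum_i\|g^i_t\|^2$. We have $\|\nabla f_i(w_t)\|^2\le2\|\nabla f_i(z_{t-1})\|^2+2L^2\|e_t\|^2$. With A4, this gives

$$\mathbb E\Gamma_t\le\Big(1-\frac1\tau\Big)\mathbb E\Gamma_{t-1}+\frac2\tau\Big(G^2+B^2\mathbb E\|\nabla f(z_{t-1})\|^2+L^2\mathbb E\|e_t\|^2\Big).$$

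Unroll this recursion for $\mathbb E\Gamma_t-2G^2$, starting from $\Gamma_0\le G^2+B^2I$. We get $\sum_{t=1}^T\mathbb E\Gamma_{t-1}\le2TG^2+2B^2U$. Lemmas 9 and 11 and Jensen's inequality then yield

$$\mathsf N(R_t)\lesssim W,\qquad \mathsf N(R_t-\mathbb E_{t-1}R_t)+\mathsf N(\nu_t-\Delta_t)\lesssim\frac Ws,\qquad Z\lesssim L^2\eta^2\big(TD+K'^2B^2U\big).\tag{7}$$

Since $\Phi_0=0$, summing Lemma 1 gives $\sum_{t=1}^T\mathbb E\Psi_{t-1}\le8\lambda^2\mathsf N(R_t)$. By Lemma 9, $\mathbb E\|P_t-\bar w_{t-1}\|^2\le\mathbb E\Psi_{t-1}/s$. Therefore

$$\mathsf N(\xi_t)\lesssim\lambda^2W/s.\tag{8}$$

**Step 2: descent.** Write (2) as $z_t=z_{t-1}-\gamma v_t$, with $v_t=\nabla f(z_{t-1})+p_t+\zeta_t$ and

$$p_t=[\nabla f_i(w_t)-\nabla f_i(z_{t-1})]_t+\Delta_t,\qquad \zeta_t=[\nabla f_i(z_{t-1})]_t-\nabla f(z_{t-1})+\nu_t-\Delta_t .$$

Then $\mathsf N(p_t)\le2Y+2Z$ and $\mathbb E_{t-1}\zeta_t=0$. Lemma 9, A4 and (7) give $\mathsf N(\zeta_t)\lesssim W/s$. By smoothness and Young's inequality,

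$$f_*\le\mathbb Ef(z_T)\le f(z_0)-\frac\gamma2X+\frac\gamma2\mathsf N(p_t)+\frac{3L\gamma^2}2\big(X+\mathsf N(p_t)+\mathsf N(\zeta_t)\big).$$

We have $z_0=w_0-\gamma\tau\bar g_0$, where $\bar g_0$ is $0$ or $\nabla f(w_0)$. Thus $f(z_0)\le f(w_0)+\frac L2\gamma^2\tau^2I$. As $L\gamma\le c\le\frac16$,

$$X\lesssim\frac F\gamma+L\gamma\tau^2I+Y+Z+\frac{L\gamma}sW.\tag{9}$$

**Step 3: tracking error.** Let $\rho=1-1/\ell$. By (3), $e_1=\rho\gamma\tau\bar g_0+\beta(\xi_1-\lambda\Delta_1)$, and for $t\ge2$,

$$e_t=\rho e_{t-1}+\rho\gamma v_{t-1}+\beta\xi_t-\beta\lambda\Delta_t .$$

Apply Lemma 10 to each input separately. The orthogonal case applies to the initial term, to $\zeta$ and to $\xi$. The general case applies to the others. With (8), this gives

$$\mathsf N(e_t)\lesssim\ell\gamma^2\tau^2I+\ell^2\gamma^2(X+Y+Z)+\ell\gamma^2\frac Ws+\ell\beta^2\lambda^2\frac Ws+\ell^2\beta^2\lambda^2Z .$$

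Use $\beta\lambda=\gamma\tau/\ell$, $\ell\le\tau$ and $L\gamma\ell\le1$ to obtain

$$Y\lesssim L\gamma\tau^2I+(L\gamma\ell)^2U+\Lambda^2Z+\Xi W.\tag{10}$$

**Step 4: the server model.** Insert (10) in (9), add (10) and $\tau I$, and bound $Z$ by (7):

$$U\lesssim T\,\mathrm{Err}_T+\Big((L\gamma\ell)^2+\Xi\,bB^2+(\Lambda L\eta K'B)^2\Big)U .$$

By (4), the bracket is at most $c+3c^2$. For small $c$, the last term can be moved to the left side. Hence $U\lesssim T\,\mathrm{Err}_T$, and also $\Xi W\lesssim T\,\mathrm{Err}_T$. The first claim follows from

$$\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le2LF+2X+2Y\le F/\gamma+2U .$$

**Step 5: the average model.** Rewrite (6) as

$$\bar g_t=\Big(1-\frac1\tau\Big)\bar g_{t-1}+\frac1\tau\big(\nabla f(z_{t-1})+p_t-\Delta_t+\zeta'_t\big),$$

where $\zeta'_t$ is $[\nabla f_i(z_{t-1})-g^i_{t-1}]_t$ minus its conditional mean. We have $\|p_t-\Delta_t\|\le L\|e_t\|$, and $\mathsf N(\zeta'_t)\lesssim W/s$ by Lemma 9 and Step 1. The initial value contributes at most $\tau I$. Lemma 10 with $r=\tau$ therefore gives $\mathsf N(\bar g_{t-1})\lesssim U+W/(s\tau)$. Since $\mu_t-z_t=\gamma\tau\bar g_t$,

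$$\mathsf N(\nabla f(\mu_{t-1}))\le2X+2L^2\gamma^2\tau^2\,\mathsf N(\bar g_{t-1})\lesssim\Lambda^2U+\Xi W\lesssim\Lambda^2T\,\mathrm{Err}_T .\qquad∎$$

**Proof of Corollary 4.** Here $\gamma=\eta s/(n+1)$, so $\gamma\ell\le\gamma\tau\le\eta$ and $\Lambda\le2$. The hypothesis implies (4). Also $\tau I\le2\tau LF\le2F/\gamma$, so Theorem 3 gives the bound. For the complexity, take the largest admissible $\eta$ such that
$$L\eta\le c\min\big\{n\epsilon/V,\ \sqrt{\epsilon/(V/s+D)}\big\}.\qquad∎$$

**Proof of Corollary 5.** Since $\kappa\ge bB^2$, condition (4) holds. Since $V\le\kappa\epsilon$ and $I=0$,

$$\mathrm{Err}_T\le\frac{\Theta LF}{cT}+(c+2c^2)\epsilon .$$

This proves the first claim. Now let $m^3=n^2\kappa$, so that $\tau^2\kappa/s=(m/s)^3$.

- If $m\le n$, then $\frac{m+s}{2s}\le\ell\le\frac{m+s}s$. Hence $\Theta\lesssim(s+m+\kappa)/s$.
- If $m>n$, then $\kappa>n$ and $\tau/2\le\ell\le\tau$. Hence $\Theta\lesssim\kappa/s$. ∎

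### A.4. Lower bound for Algorithm 1

**Proof of Theorem 6.** On $\mathbb R^n$, take

$$f_i(x)=\frac h2\|x\|^2+G\langle u_i,x\rangle,\qquad \sum_iu_i=0,\qquad \frac1n\sum_i\|u_i\|^2=1,$$

with $0<h\le L$ and $h\|w_0\|^2=2F$. Each stochastic gradient has independent additive noise of variance exactly $\sigma^2$. These problems satisfy A1 to A4.

There is no local drift, so $\Delta_t=0$. For an active client, $\check h^i_t$ has conditional variance $a^i\sigma^2+(b^i-1)\|g^i_{t-1}\|^2$. Put $\theta=\gamma h$, $\rho=1-1/\ell$ and $\zeta_t=\nu_t+G[u_i]_t$. Lemma 2 reads

$$w_t=\rho w_{t-1}+z_{t-1}/\ell+\beta\xi_t,\qquad z_t=z_{t-1}-\theta w_t-\gamma\zeta_t,\tag{11}$$

where $\xi_t$ and $\zeta_t$ are martingale differences. Initially, $z_0=w_0$ (staggered) or $z_0=(1-\tau\theta)w_0$ (broadcast). By hypothesis,

$$\Sigma:=\sum_{t=0}^{T-1}\mathbb E\|w_t\|^2\le T\epsilon/h^2 .$$

**Step 1: very large steps fail.** Take $h=L$. The term $t=0$ gives $T\ge2LF/\epsilon\ge2\tau^2/c$. The means $x_t=\mathbb Ew_t$ satisfy, for $t\ge1$,

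$$x_{t+1}=(1+\rho-\theta/\ell)x_t-\rho x_{t-1},$$

with $x_1=x_0$ or $x_1=(1-\tau\theta/\ell)x_0$. If $L\gamma>4\ell$, then $\|x_1\|\ge\|x_0\|$ and $\|x_{t+1}\|\ge2\|x_t\|-\|x_{t-1}\|$. So $\|x_t\|$ is nondecreasing and $\epsilon\ge2LF$, a contradiction. Hence $L\gamma\le4\ell$.

From now on $h\in\{L/4,L/8\}$, so that $\theta\le\ell$. The two possible values of $\tau\theta$ cannot both lie in $(5/7,7/5)$. We choose $h$ so that $\tau\theta$ is outside this interval. Then $|1-\tau\theta|\ge(1+\tau\theta)/6$.

**Step 2: an energy inequality.** Define

$$\mathcal E(w,z)=2\ell\|w\|^2+2\rho\langle w,z\rangle+\frac{1+\rho}\theta\|z\|^2 .$$

Since $2|\langle w,z\rangle|\le\frac32\ell\|w\|^2+\frac2{3\theta}\|z\|^2$,

$$\tfrac13\big(\ell\|w\|^2+\|z\|^2/\theta\big)\le\mathcal E(w,z)\le4\big(\ell\|w\|^2+\|z\|^2/\theta\big).\tag{12}$$

For $w'=\rho w+z/\ell$ and $z'=z-\theta w'$, we have

$$\mathcal E(w',z')-\frac\theta\ell\|w'\|^2=\mathcal E(w,z)-2(1+\rho)\|w\|^2 .$$

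Indeed, both sides expand to $2\ell\|w'\|^2-2\langle w',z\rangle+\frac{1+\rho}\theta\|z\|^2$.

One step of (11) is this map followed by the centered increment $(\beta\xi_t,\,-\theta\beta\xi_t-\gamma\zeta_t)$. By (12) and $\theta\le\ell$, the increment has energy at least $\frac19(\ell\beta^2\|\xi_t\|^2+\gamma^2\|\zeta_t\|^2/\theta)$. Thus $\mathcal E_t=\mathbb E\,\mathcal E(w_t,z_t)$ satisfies

$$\mathcal E_t\ge\mathcal E_{t-1}-4\,\mathbb E\|w_{t-1}\|^2+\frac19\,\mathbb E\Big(\ell\beta^2\|\xi_t\|^2+\frac{\gamma^2}\theta\|\zeta_t\|^2\Big).\tag{13}$$

Since $z_t=\ell(\mathbb E_tw_{t+1}-\rho w_t)$, inequality (12) gives $\sum_{t\le T-2}\mathcal E_t\le20\ell^2\Sigma/\theta$. So some $t_1\in[T/2,T-2]$ has

$$\mathcal E_{t_1}\le\frac{80\tau^2\epsilon}{\theta h^2}\le\frac{640\,cF}{\theta h}.$$

On the other hand, $\mathcal E_0\ge\|z_0\|^2/(3\theta)\ge F/(54\theta h)$. For small $c$, we get $\mathcal E_{t_1}\le\mathcal E_0/2$. Sum (13) up to $t_1$ and multiply by $h^2$:

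$$T\epsilon\gtrsim h^2\mathcal E_0+\sum_{1\le t\le T/2}\mathbb E\big(L^2\ell\beta^2\|\xi_t\|^2+L\gamma\|\zeta_t\|^2\big).\tag{14}$$

By (12), $h^2\mathcal E_0\gtrsim\ell LF+F/\gamma$. For the broadcast start, the choice of $h$ also gives $h^2\mathcal E_0\gtrsim\Lambda^2F/\gamma\ge\Lambda\tau LF$.

**Step 3: the noise.** We choose the $u_i$ so that

$$\sum_{1\le t\le T/2}\mathbb E\|\xi_t\|^2\gtrsim\frac{\lambda^2TV}s,\qquad \sum_{1\le t\le T/2}\mathbb E\|\zeta_t\|^2\gtrsim\frac{TV}s.\tag{15}$$

Let $\mathcal T$ be the set of integers in $[\tau+1,T/2]$. It has at least $T/4$ elements. For $t\in\mathcal T$, each client has been contacted before step $t$ with probability at least $1/2$. Put $y^i=w^i_{t-1}-\lambda g^i_{t-1}$ and

$$\Omega_t=\frac1n\sum_{i\text{ active at }t-1}\big(a^i\sigma^2+(b^i-1)\|g^i_{t-1}\|^2\big).$$

The equality in Lemma 9 and $s\le n/2$ give

$$s\,\mathbb E_{t-1}\|\zeta_t\|^2\ge\Omega_t+\frac{G^2}2,\qquad s\,\mathbb E_{t-1}\|\xi_t\|^2\ge\lambda^2\Omega_t+\frac1{2n}\sum_i\|y^i-\bar y\|^2 .$$

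Since $V=a\sigma^2+G^2+(b-1)G^2$, one of three cases holds.

*Case $a\sigma^2\ge V/3$.* For any admissible $u_i$ and $t\in\mathcal T$, we have $\mathbb E\Omega_t\ge a\sigma^2/2$.

*Case $G^2\ge V/3$.* Let the $u_i$ be the unit vertices of a centered regular simplex, so that $\|u_i-u_{i'}\|^2\ge2$ for $i\ne i'$. Fix $t\in\mathcal T$, and group the contacted clients by the step of their last contact. Within a group, $y^i-y^{i'}=-\lambda G(u_i-u_{i'})$. A group of size $j\le s$ therefore contributes at least $j(j-1)\lambda^2G^2/s$ to $\sum_i\|y^i-\bar y\|^2$.

Consider the group of step $t-1-r$, for an integer $0\le r\le\tau/4$. Each of its original pairs is still present with probability at least $1-2r/\tau\ge1/2$. Hence $\mathbb E[j(j-1)]\ge s(s-1)/2$. Summing over $r$ and using $s\ge2$ gives $\mathbb E\sum_i\|y^i-\bar y\|^2\ge n\lambda^2G^2/16$.

*Case $(b-1)G^2\ge V/3$.* Here $\epsilon\le3cG^2$. Choose $j$ with $b^j=b$ and a unit vector $u$. Set $u_j=\sqrt{n-1}\,u$, and $u_i=-u/\sqrt{n-1}$ for $i\ne j$. Once $j$ has been contacted,

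$$\frac1n\|g^j_t\|^2\ge\frac{G^2}4-\frac{h^2}n\|w^j_t\|^2\ge\frac{G^2}4-h^2M_t,\qquad M_t:=\frac1n\sum_{i\text{ contacted by step }t}\|w^i_t\|^2 .$$

We have $M_0=0$ and $\mathbb EM_t=(1-1/\tau)\mathbb EM_{t-1}+\mathbb E\|w_t\|^2/\tau$, so $\sum_{t<T}\mathbb EM_t\le\Sigma$. Consequently,
$$\sum_{t\in\mathcal T}\mathbb E\Omega_t\ge(b-1)T(G^2/32-\epsilon)\gtrsim TV .$$

This proves (15) in all three cases.

**Step 4: conclusion.** Insert (15) in (14) and use $\ell\beta^2\lambda^2=\gamma^2\tau^2/\ell$. We obtain $\mathrm{Err}_T+\ell LF/T\lesssim\epsilon$.

The hypothesis on $\epsilon$ gives $\kappa\le2V/\epsilon$. The two variance terms of $\mathrm{Err}_T$ then force $1/(L\gamma)\gtrsim\kappa/s+\tau\sqrt{\kappa/(s\ell)}$. Together with $T\epsilon\gtrsim F/\gamma+\ell LF$, this yields $T\gtrsim\Theta LF/\epsilon$. For the broadcast start, the last term of $\mathrm{Err}_T$ also gives $T\gtrsim\tau LF/\epsilon$. ∎

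### A.5. Lower bound for linear time-invariant servers

**Proof of Theorem 7.** Take $d=1$, $w_0=0$ and $f_i(x)=\frac h2(x-x_*)^2$ for all $i$, with $h\in\{L,L/2\}$ and $hx_*^2=2F$. The gradient noise is additive and independent, with variance $\sigma^2$. Put $Q=T\epsilon/(LF)$, which we must bound from below. We identify sequences with formal power series in $\omega$.

**Step 1: the response of the system.** Let $\pi_t$ be the fraction of active clients after step $t$. Inactive clients hold the model $0$, so $\bar g_t=h\bar w_t-hx_*\pi_t$. We can therefore write

$$P_t=\bar w_{t-1}+\chi_t,\qquad R_t=h\bar w_{t-1}-hx_*\pi_{t-1}+\chi'_t+\psi_t,\qquad \bar w_t=\bar w_{t-1}+\frac{w_t-P_t}\tau .$$

Here $\chi_t,\chi'_t$ are martingale differences determined by $\mathcal F_{t-1}$, $\mathcal S_t$ and the counts $E^i_t$. The term $\psi_t$ is the contribution of the gradient noise, and it is centered given those variables. It satisfies $\mathbb E\psi_t^2=(a\sigma^2/s)\,\mathbb E\pi_{t-1}$.

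Together with (5), these equations form a linear time-invariant system. Solving it gives deterministic sequences $k,k'$ such that

$$w_t=\sum_{j=1}^t\Big(k_{t-j}\big(\psi_j+\chi'_j-hx_*\pi_{j-1}\big)+k'_{t-j}\chi_j\Big),$$

$$k=\frac C{1-\Pi(A+hC)},\qquad \Pi=\frac\omega{\tau-(\tau-1)\omega}.\tag{16}$$

Each $\psi_j$ is uncorrelated with every other input. For the other inputs up to step $j$, this follows from its conditional centering. The later $\psi,\chi,\chi'$ are martingale differences. The $\pi_t$ depend only on the contact sets, and the sets after step $j$ are independent of $\mathcal F_j$. Hence

$$\operatorname{Var}(w_t)\ge\frac{a\sigma^2}s\sum_{j=1}^tk_{t-j}^2\,\mathbb E\pi_{j-1}.\tag{17}$$

Let $r_t=1-\mathbb Ew_t/x_*$. Since $\mathbb E|f'(w_t)|^2=2hFr_t^2+h^2\operatorname{Var}(w_t)$, the accuracy hypothesis gives

$$\sum_{t<T}r_t^2\le Q.\tag{18}$$

As $r_0=1$, we have $1\le Q\le cT/\tau$. Finally, $\mathbb E\pi_t$ equals $1-(1-1/\tau)^t$ (staggered) or $1$ (broadcast). Therefore

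$$(1-\omega)r=1+h\omega k\Pi\quad\text{(staggered)},\qquad (1-\omega)r=1+h\omega k\quad\text{(broadcast)}.\tag{19}$$

**Step 2: a fast response amplifies the noise.** Take $h=L$. Let $t_0$ be the first time with $r_{t_0}\le1/2$. By (18), $1\le t_0\le4Q\le T/4$.

For $T/2\le t<T$ and $j\ge t-t_0$, we have $j-1\ge\tau$, and so $\mathbb E\pi_{j-1}\ge1/2$. Then (17) and the accuracy hypothesis give

$$\frac{\kappa_0}s\,L^2\sum_{j=0}^{t_0}k_j^2\lesssim1.\tag{20}$$

Let $d_t=r_t-r_{t-1}$ for $t\ge1$, and $d_0=0$. Then

$$\frac12\le\Big|\sum_{t=1}^{t_0}d_t\Big|=\Big|\sum_{t=1}^{t_0}(t_0-t+1)(d_t-d_{t-1})\Big| .$$

By Cauchy–Schwarz, $\sum_{t=1}^{t_0}d_t^2\ge1/(4t_0)$ and $\sum_{t=1}^{t_0}(d_t-d_{t-1})^2\ge1/(4t_0^3)$.

For the staggered start, (19) says that $Lk_{t-2}=\tau d_t-(\tau-1)d_{t-1}$, with $k_{-1}=0$. We sum over $1\le t\le t_0$ the identity

$$\big(\tau d_t-(\tau-1)d_{t-1}\big)^2=\tau(\tau-1)(d_t-d_{t-1})^2+\tau d_t^2-(\tau-1)d_{t-1}^2 .$$

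Since $\tau\ge2$, this gives

$$L^2\sum_{j=0}^{t_0}k_j^2\ge\frac{\tau^2}{8t_0^3}+\frac1{4t_0}.$$

By (20), $Q\gtrsim1+\kappa_0/s+(\tau^2\kappa_0/s)^{1/3}$. Multiplying by $s$ proves the first claim.

For the broadcast start, (19) says that $Lk_{t-1}=d_t$. Then (20) gives $Q\gtrsim\kappa_0/s$.

**Step 3: the cost of the broadcast.** It remains to show that $Q\gtrsim\tau$ for the broadcast start. Let $k,r$ correspond to $h=L$, and $\widetilde k,\widetilde r$ to $h=L/2$. By (16), $k-\widetilde k=\frac L2\Pi k\widetilde k$. Put $\phi_t=1-r_t$ and $\widetilde\phi_t=1-\widetilde r_t$. By (19), this identity becomes

$$\frac{2\widetilde\phi-\phi}{1-\omega}=\frac\Pi\omega\,\phi\,\widetilde\phi .$$

Compare the coefficients of $\omega^{t-1}$ for $t=\lceil36Q\rceil\le T$. By (18) and Cauchy–Schwarz, the left coefficient is at least $t-3\sqrt{tQ}\ge t/2$.

On the right, the coefficients of $\Pi/\omega$ lie in $[0,1/\tau]$. The first $t$ coefficients of $\phi\widetilde\phi$ are at most $(\sqrt t+\sqrt Q)^2\le2t$ in absolute value, again by (18) and Cauchy–Schwarz. The right coefficient is therefore at most $2t^2/\tau$.

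Hence $t\ge\tau/4$. Since $t\le37Q$, we conclude that $Q\gtrsim\tau$. ∎
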